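\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\TT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Existence Threshold and Volatility Bounds for the High-Volatility States of the Batch Minority Game at Small $\alpha$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the noiseless batch minority game with two strategies per agent, for $N\to\infty$ at a small fixed ratio $\alpha=p/N$. The high-volatility solutions of Heimel and Coolen obey $\alpha\sigma^2\le1/\pi$ in leading order, and exist only if the common initial valuation $q_0$ is below $0.242$. We ask how far these limits move when one admits every state with the same conserved quantities as the initial condition. The threshold is then exactly $1/2$. Above it every trajectory has $\sigma\le\alpha^{1/2}$ up to logarithms. For $0<q_0<1/2$ an open set of trajectories keeps $\alpha\sigma^2\approx1/4$ for ever. We also find the threshold for any finite mixture of non-zero valuations. We prove an explicit upper bound on the volatility as a function of $q_0$, and show that for each $K\ge1$ the largest value of $\alpha\sigma^2$ tends, as $\alpha\to0$, to $(1-4^{-K})/3$ on an interval of $q_0$ ending at $2^{-K}$. These states are not reached from the undisturbed start. However, for $0<q_0<1/2$, repeating one piece of information $\lambda\sqrt N$ times in the first batch produces permanent high volatility with a probability that tends to $1-2q_0$ as $\alpha\to0$ and then $\lambda\to\infty$.
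\end{abstract}

\section{Introduction}

The minority game \cite{CZ} describes $N$ traders who repeatedly choose between buying and selling, guided by one of $p$ possible pieces of public information, and who gain when they end up on the smaller side. When $\alpha=p/N$ is small, the market remembers how it was started. Heimel and Coolen \cite{HC} analysed this regime for the batch version of the game. As $\alpha\to0$ they obtained two kinds of stationary solution, with volatility $\sigma$ of order $\alpha^{1/2}$ and $\alpha^{-1/2}$ respectively. Their solutions of the second kind obey $\alpha\sigma^2\le1/\pi$, and disappear when the common initial valuation $q_0$ exceeds $(2\pi e)^{-1/2}\approx0.242$; see also the review \cite{Co}. The derivation involves Gaussian bids and an ansatz for the transient, and its authors note that it need not produce all stationary states. This leaves two questions. How strong must the initial preferences be to exclude high-volatility states altogether? And how large can the volatility be for given preferences?

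Earlier work suggests looking at bids that are concentrated on a few pieces of information. For the on-line game with short real histories and zero initial scores, Wawrzyniak and Wi\'slicki \cite{WW} observed and explained peaks of height $N/2$ in the demand, which follow one particular history. For small $p$ and Gaussian initial scores, Yang, Ting and Wong \cite{YTW} found that the different pieces of information become unstable one after another. In Hopfield networks with blank pattern entries and $\alpha=0$, Agliari et al.\ \cite{Ag} found retrieval states whose overlaps decrease geometrically; our examples use the same amplitudes. In the batch game at fixed $\alpha>0$ there is an additional difficulty. The remaining pieces of information exert a persistent drift on the valuations, which uses up any stability margin in finite time.

In this paper we treat the noiseless batch game with two strategies per agent, at small fixed $\alpha$ and for all times. The dynamics is confined to a $p$-dimensional affine space fixed by the initial valuations \cite{MC}, and we consider all trajectories in that space. For a common valuation $q_0>0$ we obtain three results.
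\begin{enumerate}
\item The threshold for the existence of high-volatility states is $q_0=1/2$. More generally, if the valuations have a law $\nu$ on finitely many positive values, the threshold is $\max_x\nu((0,x])/(2x)=1$ (Theorem \ref{th:threshold}). We make no claim at the threshold itself.
\item As $\alpha\to0$, the largest value of $\alpha\sigma^2$ is at most an explicit function $B(q_0)$. It tends to $\frac14,\frac5{16},\frac{21}{64},\ldots$ on intervals just below $q_0=\frac12,\frac14,\frac18,\ldots$ (Theorem \ref{th:ceiling}). From the third interval on it exceeds $1/\pi$. The constants $1/\pi$ and $0.242$ remain valid bounds for trajectories on which no single piece of information attracts a bid of order $N$.
\item For $q_0<1/2$, a change in a vanishing fraction of the rounds of the first batch can select a high-volatility state. We compute the limiting probability of this event (Theorem \ref{th:trigger}).
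\end{enumerate}
The examples rest on the fact that the drift itself smooths the distribution of valuations, so that few agents are ever close to switching. The upper bound rests on a truncated form of Plackett's inequality \cite{Pl} between mean difference and variance.

\section{Model Definitions}

There are $N$ agents and $p=\alpha N$ values $\mu$ of the information (rounding plays no role). Agent $i$ has two strategies $R_{i1},R_{i2}\in\{-1,1\}^p$, with independent uniform entries. We put
\[
\xi_i=\tfrac12(R_{i1}-R_{i2}),\qquad w=\frac1{2N}\sum_i(R_{i1}+R_{i2}).
\]
Agent $i$ plays her first strategy if her valuation $q_i(t)$ is non-negative, and her second otherwise. With $\sgn0=1$, the batch dynamics is
\[
q_i(t+1)=q_i(t)-2\xi_i\cdot b_t,\qquad b_t=w+\frac1N\sum_j\xi_j\sgn q_j(t).
\]
This is Eq.~(2) of \cite{HC}, in the same units. The total bid in response to $\mu$ is $Nb_t^\mu$. The volatility at time $t$ and the long-run volatility are given by
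\begin{equation}\label{eq:sigma}
\alpha\sigma_t^2=\|b_t\|^2-\frac1p\Big(\sum_\mu b_t^\mu\Big)^2,\qquad \sigma^2=\overline{\sigma_t^2}.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, and $\overline{x_t}=\limsup_{T\to\infty}T^{-1}\sum_{t<T}x_t$.

The initial valuations $a_i$ are drawn independently of each other and of the strategies, from a fixed law $\nu$ on finitely many positive numbers. (Negative values are removed by exchanging an agent's strategies.) The \emph{homogeneous} case is $a_i=q_0$. The states with the same conserved quantities as this initial condition are
\[
q_i=a_i-\xi_i\cdot v,\qquad v\in\RR^p .
\]
Writing $\bra\cdots\ket$ for the average over agents, the dynamics on these states is
\begin{equation}\label{eq:dyn}
v_{t+1}=v_t+2b(v_t),\qquad b(v)=w+\bra\xi\sgn(a-\xi\cdot v)\ket .
\end{equation}
A \emph{trajectory} is a solution of (\ref{eq:dyn}) with arbitrary $v_0$. The undisturbed start is $v_0=0$. A batch in which $\mu$ is counted $n_\mu$ times, rather than once, adds $2n_\mu b^\mu$ to $v^\mu$. Thus a market whose information was temporarily uneven continues along some trajectory.

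Throughout, $L=\ln(1/\alpha)$ and $Z$ is a standard Gaussian variable with density $\varphi$. Constants $C$ may depend on $\nu$ and on the other fixed parameters of a statement, but not on $\alpha$, $N$ or the trajectory. A statement holds \emph{typically} if there is an $\alpha_0>0$, depending on the same parameters, such that for every $\alpha<\alpha_0$ its probability tends to one as $N\to\infty$.

\section{The Convex Potential and the Disorder}

The function $F(v)=\bra|a-\xi\cdot v|\ket-w\cdot v$ is convex, and $-b(v)$ is a subgradient:
\begin{equation}\label{eq:sub}
F(y)\ge F(v)-b(v)\cdot(y-v).
\end{equation}
Let $\hP$ denote a fraction of the actual agents, and let $\EE$ and $P$ refer to a fresh random agent $(a,\xi)$. With $S=\xi\cdot v$, the symmetry of $\xi$ shows that the disorder averages of $F$ and $b$ are
\[
\Phi(v)=\EE\max(a,|S|),\qquad \beta(v)=-\EE\big[\xi\sgn(S)\one\{|S|>a\}\big].
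\]
We identify $\RR^K$ with the span of the first $K$ coordinates of $\RR^p$. It is mapped into itself by $\beta$. We need the following properties of the disorder, which are proved in Appendix A.

\begin{lemma}\label{lem:dis}
Fix $K\ge0$. Typically all of the following hold.
\begin{itemize}
\item[(a)] For all $v$ we have $\|b(v)\|\le1$ and
\[
|F(v)-\Phi(v)|\le C\sqrt{\alpha L}\,(1+\|v\|),\qquad \|b(v)-\beta(v)\|\le C(\alpha L)^{1/4}.
\]
\item[(b)] For every set $I$ of agents and every $y\in\RR^p$,
\[
\frac1N\sum_{i\in I}|\xi_i\cdot y|\le C\sqrt L\,\max(\alpha,|I|/N)\,\|y\|.
\]
In particular, fewer than $p$ agents have $|\xi_i\cdot y|>C\sqrt L\|y\|$.
\item[(c)] If $A$ is a Boolean combination of at most five half-spaces in the variables $(a,\xi)$, then $\hP(A)\le2P(A)+C\alpha L$ and $P(A)\le2\hP(A)+C\alpha L$.
\item[(d)] For all $x_0,x_1\in\RR^K$, the vectors $r_j=b(x_j)-\beta(x_j)$ obey
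\[
\|r_j\|\le2\sqrt\alpha,\qquad \|r_j\|_\infty\le N^{-1/3},\qquad \|r_0+r_1\|\ge\sqrt\alpha .
\]
\end{itemize}
\end{lemma}

From now on we assume these properties, take $\alpha$ small, and then take $N$ large.

We have $\EE S^2=\frac12\|v\|^2$ and $\EE S^4\le\frac34\|v\|^4$, so H\"older's inequality gives $\Phi(v)\ge\EE|S|\ge\|v\|/\sqrt6$. Hence
\begin{equation}\label{eq:coer}
F(v)\ge\tfrac13\|v\|-1 .
\end{equation}
By (\ref{eq:sub}), $b(v)\cdot v\le F(0)-F(v)\le C-\frac13\|v\|$. So $\|v_t\|^2$ drops by at least one whenever $\|v_t\|$ exceeds a certain constant. Since steps have length at most two, every trajectory obeys $\|v_t\|\le C$ for all large $t$.

We will also use the Berry--Esseen theorem in its uniform and $L^1$ forms \cite{CGS}. With $\theta^2=\frac12\|v\|^2$, and for any 1-Lipschitz function $h$, these give
\begin{equation}\label{eq:BE}
\sup_x|P(S\le x)-P(\theta Z\le x)|\le C\|v\|_\infty/\theta,\qquad |\EE h(S)-\EE h(\theta Z)|\le C\|v\|_\infty .
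\end{equation}

\section{Persistence of Period-Two States}

The \emph{margin} of $x\in\RR^K$ is the smallest value of $|a-\xi\cdot x|$ over all $a$ in the support of $\nu$ and all $\xi\in\{0,\pm1\}^K$. A \emph{cycle} is a pair $x_0,x_1\in\RR^K$ with
\[
x_1=x_0+2\beta(x_0),\qquad x_0=x_1+2\beta(x_1).
\]
We allow $x_0=x_1$. The bids of a cycle with positive margins survive in the true dynamics for all times.

\begin{proposition}\label{prop}
Fix $K\ge0$ and $\delta,M>0$. Typically the following holds simultaneously for all cycles in $\RR^K$ whose points have margin at least $\delta$ and norm at most $M$. If $\|v_0-x_0\|\le1/L$, then
\[
\|b_t-\beta(x_{t\bmod2})\|\le\sqrt\alpha\,L^3\qquad\text{for all }t\ge0 .
\]
If in addition $x_0=x_1$, then $\sigma\le\sqrt\alpha\,L^8$.
\end{proposition}

\begin{proof}
We use the three scales
\[
\kappa=\frac{\sqrt\alpha}{4L},\qquad \ell=\sqrt\alpha\,L^3,\qquad \tau=L^{-2}.
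\]
Write $v_t=x_j+c_t$ with $j=t\bmod2$. Then $c_{t+1}=c_t-2g_j(c_t)$, where $g_j(c)=\beta(x_j)-b(x_j+c)$ is a subgradient of
\[
G_j(c)=F(x_j+c)-F(x_j)+\beta(x_j)\cdot c .
\]
Our aim is to show $\|g_j(c_t)\|\le\ell$. For each agent define
\[
U_j(c)=-\sgn(a-\xi\cdot x_j)\,[a-\xi\cdot(x_j+c)].
\]
An agent can act differently at $x_j+c$ and at $x_j$ only if $U_j(c)\ge0$. The identity $|y|=sy+2(-sy)_+$ for $s=\pm1$, and Lemma \ref{lem:dis}(b,d), give
\begin{equation}\label{eq:Gj}
G_j(c)=2\bra U_j(c)_+\ket-r_j\cdot c,\qquad
\|g_j(c)\|\le2\sqrt\alpha+C\sqrt L\,\big[\alpha+\hP(U_j(c)\ge0)\big].
\end{equation}
Put $G=G_0+G_1$ and $r=r_0+r_1$, so that $\sqrt\alpha\le\|r\|\le4\sqrt\alpha$. We will trap the trajectory near the closed convex set
\[
\TT=\{c:\ G(c)\le-2\kappa\}.
\]
Since $\beta(x_0)+\beta(x_1)=0$, the bound (\ref{eq:coer}) shows that $\TT$ lies in a ball about $0$ of constant radius $M_1$.

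\medskip\noindent\emph{Step 1: small displacements.}
Let $\|c\|\le4/L$. We have $U_j(c)\le|\xi\cdot c|-\delta$. By Lemma \ref{lem:dis}(b), fewer than $p$ agents have $U_j(c)\ge0$, and $\bra U_j(c)_+\ket\le\alpha$. Therefore
\begin{equation}\label{eq:small}
\|b(x_j+c)-\beta(x_j)\|\le3\sqrt\alpha\qquad(\|c\|\le4/L).
\end{equation}
This uses only the margin of $x_j$, not the cycle property. Moreover, the point $c^*=r/(L\|r\|)$ obeys $G(c^*)\le4\alpha-4\kappa\le-3\kappa$.

\medskip\noindent\emph{Step 2: the drift smooths the valuations.}
Let $\|c\|\le M_1+1$ and $r\cdot c\ge\kappa$, and write $U=U_j(c)$. We claim that for $0<h\le\tau$,
\begin{equation}\label{eq:smooth}
P(U\ge-\tau)\le2P(U>\tau)+\alpha,\qquad P(|U|\le h)\le CL^{3/2}h\,P(U>\tau)+\alpha .
\end{equation}
Let $J$ be the set of $\mu>K$ with $|c^\mu|\le N^{-1/4}$, and let $c_J$ be the restriction of $c$ to $J$. There are $O(\sqrt N)$ coordinates outside $J$. By Lemma \ref{lem:dis}(d) and the Cauchy--Schwarz inequality, they contribute $O(N^{-1/3}N^{1/4})$ to $r\cdot c$. Hence $\|c_J\|\ge1/(17L)$, and $\theta=\|c_J\|/\sqrt2\ge1/(25L)$.

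Condition on $a$ and on the entries of $\xi$ outside $J$. By (\ref{eq:BE}), the distribution function of $U$ is within $O(LN^{-1/4})$ of that of $y_0+\theta Z$, for some $y_0$. Put $H(y)=P(y_0+\theta Z>y)$, and recall that $\varphi(x)\le(1+x_+)P(Z>x)$. There are two cases.
\begin{itemize}
\item If $(\tau-y_0)/\theta\le3\sqrt L$, then $|H'|\le100L^{3/2}H$ on $[-\tau,\tau]$. So $H(-\tau)\le2H(\tau)$, and $H(-h)-H(h)\le400L^{3/2}hH(\tau)$.
\item Otherwise $(-\tau-y_0)/\theta\ge2\sqrt L$, and $H(-\tau)\le\alpha^2$.
\end{itemize}
Averaging over the conditioning proves (\ref{eq:smooth}).

\medskip\noindent\emph{Step 3: steps are small near $\TT$.}
Let $c'\in\TT$. By (\ref{eq:Gj}), $r\cdot c'\ge2\kappa$ and $\bra U_j(c')_+\ket\le\frac12r\cdot c'\le C\sqrt\alpha$. Markov's inequality gives $\hP(U_j(c')>\tau)\le C\sqrt\alpha L^2$. Applying Lemma \ref{lem:dis}(c), then (\ref{eq:smooth}), and then Lemma \ref{lem:dis}(c) again, we obtain
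\[
\hP(U_j(c')\ge-\tau)\le C\sqrt\alpha L^2 .
\]
Now let $\|c-c'\|\le\alpha^{1/4}$. By Lemma \ref{lem:dis}(b), $|U_j(c)-U_j(c')|\le\tau$ for all but $p$ agents. Consequently, whenever $\dist(c,\TT)\le\alpha^{1/4}$,
\begin{equation}\label{eq:near}
\hP(U_j(c)\ge0)\le C\sqrt\alpha L^2,\qquad \|g_j(c)\|\le\ell,\qquad r\cdot c\ge\kappa .
\end{equation}

\medskip\noindent\emph{Step 4: the trajectory enters $\TT$.}
Let $t$ be even, and suppose that $\|g_0\|,\|g_1\|\le\ell$ within distance $2\ell$ of $c_t$. Each of the next two steps changes $\|c-y\|^2$ by at most $-4[G_j(c)-G_j(y)]+4\ell^2$, for any $y$. Also $G_1(c_{t+1})\ge G_1(c_t)-2\ell^2$. This yields the usual estimate for incremental subgradient methods \cite{NB}:
\begin{equation}\label{eq:fejer}
\|c_{t+2}-y\|^2\le\|c_t-y\|^2-4[G(c_t)-G(y)]+16\ell^2 .
\end{equation}
Initially $\|c_0-c^*\|\le2/L$. As long as $c_t\notin\TT$ at even times, (\ref{eq:small}) and (\ref{eq:fejer}) show inductively that $\|c_t-c^*\|^2$ drops by at least $4\kappa-16\ell^2\ge2\kappa$ per double step. So $c_t\in\TT$ at some even time, and $\|g_j(c_t)\|\le\ell$ until then.

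\medskip\noindent\emph{Step 5: it stays near $\TT$.}
Let $t$ be even and $d_t=\dist(c_t,\TT)\le\frac12\alpha^{1/4}$. We show that $d_{t+2}\le\frac12\alpha^{1/4}$. By (\ref{eq:near}), $d_{t+2}\le d_t+4\ell$, which suffices if $d_t\le\frac14\alpha^{1/4}$.

Otherwise put $E=G(c_t)+2\kappa>0$. By convexity, the point $(\kappa c_t+Ec^*)/(\kappa+E)$ lies in $\TT$. So $d_t\le CE/\kappa$, and $E\ge\kappa\alpha^{1/4}/C>4\ell^2$. Taking for $y$ in (\ref{eq:fejer}) the point of $\TT$ nearest to $c_t$, we find $d_{t+2}\le d_t$.

Thus (\ref{eq:near}) applies at all later times, even and odd. This proves the first claim.

\medskip\noindent\emph{Step 6: fixed points have low volatility.}
If $x_0=x_1$ then $\beta(x_0)=0$, so $\|b_t\|\le\ell$. Let $t$ be so large that (\ref{eq:near}) applies. With fewer than $p$ exceptions, an agent who switches between times $t$ and $t+1$ has
\[
|U_0(c_t)|=|q_i(t)|\le2|\xi_i\cdot b_t|\le C\sqrt L\,\ell .
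\]
By (\ref{eq:smooth}), (\ref{eq:near}) and Lemma \ref{lem:dis}(c), the fraction of switching agents is at most
\[
CL^{3/2}\cdot\sqrt L\,\ell\cdot\sqrt\alpha L^2+C\alpha L\le C\alpha L^7 .
\]
Lemma \ref{lem:dis}(b) now gives $\|b_{t+1}-b_t\|^2\le C\alpha^2L^{15}$. By (\ref{eq:sub}), $2b_t\cdot b_{t+1}\le F(v_t)-F(v_{t+1})$. Hence
\[
\|b_t\|^2+\|b_{t+1}\|^2\le C\alpha^2L^{15}+F(v_t)-F(v_{t+1}).
\]
Averaging over time gives $\sigma^2\le C\alpha L^{15}\le\alpha L^{16}$.
\end{proof}

\section{The Critical Valuation}

The relevant property of the initial valuations is
\[
\gamma=\max_{x>0}\frac{\nu((0,x])}{2x}.
\]
Let $u_1$ be the first coordinate vector of $\RR^p$.

\begin{theorem}\label{th:threshold}
Let $\nu$ be a law on finitely many positive numbers.
\begin{itemize}
\item[(i)] If $\gamma<1$, then typically every trajectory has $\sigma\le\sqrt\alpha\,L^8$.
\item[(ii)] If $\gamma>1$, put $x_*=\sup\{x>0:\nu((0,x])>2x\}$. Then typically every trajectory with $\|v_0-x_*u_1\|\le1/L$ has $|\alpha\sigma_t^2-x_*^2|\le C\sqrt\alpha\,L^3$ for all $t\ge0$.
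\end{itemize}
In the homogeneous case $\gamma=1/(2q_0)$, so the threshold is $q_0=\frac12$. Below it $x_*=\frac12$.
\end{theorem}

\begin{proof}
(ii) We have $\nu((0,x_*])\le2x_*$, since otherwise a slightly larger $x$ would also qualify. Approaching $x_*$ from below gives $\nu((0,x_*))\ge2x_*$. So $x_*$ is not an atom of $\nu$, and $\nu((0,x_*))=2x_*$. It follows that $\beta(\pm x_*u_1)=\mp x_*u_1$, so the points $\pm x_*u_1$ form a cycle with positive margins. Proposition \ref{prop} gives the claim, because the subtracted term in (\ref{eq:sigma}) is at most $C/p+2\alpha L^6$.

(i) We use the notation of the previous proof with $K=0$, $x_0=x_1=0$ and $\delta$ the smallest atom of $\nu$. Then $c=v$, $G(v)=2[F(v)-F(0)]$ and $r=2b(0)$. By Steps 5 and 6 it suffices to show that every trajectory visits $\TT$; the parity of the time is now irrelevant. We have
\[
\|v_{t+1}-c^*\|^2-\|v_t-c^*\|^2=4X(v_t),\qquad X(v)=b(v)\cdot(v-c^*)+\|b(v)\|^2 .
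\]
Since $\|v_t\|\le C$ eventually, it is enough to prove $X(v)\le-\kappa/2$ for $v\notin\TT$ with $\|v\|\le C$.

Write $b=b(v)$ and $f=\hP(\xi\cdot v>a)$. From $b=b(0)-2\bra\xi\one\{\xi\cdot v>a\}\ket$ and Lemma \ref{lem:dis}(b,d) we get
\begin{equation}\label{eq:three}
b\cdot c^*\ge2\kappa-\frac{C(\alpha+f)}{\sqrt L},\qquad
\|b\|^2\le C\alpha+CLf^2,\qquad
b\cdot v\le C\sqrt\alpha-2\delta f .
\end{equation}

Suppose first that $f\le L^{-2}$. Since $v\notin\TT$,
\[
b\cdot v=-\tfrac12G(v)-2\bra a\one\{\xi\cdot v>a\}\ket\le\kappa-2\delta f .
\]
With (\ref{eq:three}) this gives $X\le-\kappa+C\alpha-(2\delta-C/\sqrt L)f\le-\kappa/2$.

Suppose next that $f>L^{-2}$. We have $\beta(v)=-\EE[\xi h(S)]$, where $h(S)=\sgn(S)\,\nu((0,|S|))$ obeys $|h(S)|\le2\gamma|S|$. The variables $\sqrt2\xi^\mu$ are orthonormal, so Bessel's inequality gives
\[
\|\beta(v)\|^2\le\tfrac12\EE h(S)^2\le\gamma\,\EE[Sh(S)]=-\gamma\,\beta(v)\cdot v .
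\]
By Lemma \ref{lem:dis}(a), the same holds for $b$ up to an error $C(\alpha L)^{1/4}$. With (\ref{eq:three}),
\[
X\le-2(1-\gamma)\delta f+\frac{Cf}{\sqrt L}+C(\alpha L)^{1/4}\le-(1-\gamma)\delta L^{-2}\le-\frac\kappa2 .\qedhere
\]
\end{proof}

\section{The Largest Volatility for $q_0<1/2$}

We now take the homogeneous case, and study
\[
V=\sup_{v_0}\alpha\sigma^2 .
\]
For $0<q\le1$ define
\[
B(q)=\tfrac13\big[1-nq^3-(1-nq)^3\big],\qquad n=\lfloor1/q\rfloor .
\]
This function is 1-Lipschitz, and equals $\frac13(1-q^2)$ when $1/q$ is an integer. For $K\ge1$ let
\[
m_K=(2^{-1},2^{-2},\ldots,2^{-K}),\qquad B_K=\|m_K\|^2=\tfrac13(1-4^{-K})=B(2^{-K}).
\]

\begin{theorem}\label{th:ceiling}
There are numbers $\zeta_K>0$ with the following property. Fix $0<q_0<\frac12$ and $K\ge1$. Typically:
\begin{itemize}
\item[(i)] $V\le B(q_0)+C(\alpha L)^{1/4}$.
\item[(ii)] If $q_0<2^{-K}$, every trajectory with $\|v_0-m_K\|\le1/L$ has $|\alpha\sigma_t^2-B_K|\le C\sqrt\alpha\,L^3$ for all $t\ge0$.
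\item[(iii)] If $2^{-K}-\zeta_K<q_0<2^{-K}$, then $|V-B_K|\le C\sqrt\alpha\,L^3$.
\item[(iv)] Every trajectory obeys $\alpha\sigma^2\le1/\pi+C(\chi+\sqrt{\alpha L})$, where $\chi=\limsup_t\|b_t\|_\infty$. If $q_0>(2\pi e)^{-1/2}$, the term $1/\pi$ can be omitted.
\end{itemize}
\end{theorem}

By (i) and (ii), the quantity $\frac13-V$ lies asymptotically between $\frac16q_0^2$ and $\frac43q_0^2$ for every $q_0<\frac12$. By (iv), for $q_0$ between $(2\pi e)^{-1/2}$ and $\frac12$, a volatility of order $\alpha^{-1/2}$ requires bids of order $N$.

\begin{proof}
(ii) The number $\xi\cdot m_K$ is a multiple of $2^{-K}$. It vanishes only if $\xi^1=\dots=\xi^K=0$, and otherwise it has the sign of the first non-zero $\xi^\mu$. That entry is in position $\mu$ with probability $2^{-\mu}$. Hence $\beta(\pm m_K)=\mp m_K$, and the points $\pm m_K$ form a cycle with margin $\min(q_0,2^{-K}-q_0)$. Proposition \ref{prop} applies as before.

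For the upper bounds we show that on any trajectory the bids are approximately self-consistent. Take $t$ so large that $\|v_t\|\le C$ from then on. Put $z_t=-b_t$. By (\ref{eq:dyn}), $z_t$ is the midpoint of $v_t$ and $-v_{t+1}$. The function
\[
\Gamma_t(y)=F(y)-F(v_t)-z_t\cdot(y-v_t)
\]
is convex and non-negative, and it vanishes at $v_t$. Its value at $-v_{t+1}$ is
\[
D_t=F(-v_{t+1})-F(v_t)+\tfrac12\|v_t\|^2-\tfrac12\|v_{t+1}\|^2 .
\]
Since $\Phi$ is even, $F(-v_{t+1})\le F(v_{t+1})+C\sqrt{\alpha L}$. The remaining terms telescope, so $\overline{D_t}\le C\sqrt{\alpha L}$.

By convexity $\Gamma_t(z_t)\le\frac12D_t$, while $\Gamma_t((1+\eta)z_t)\ge0$. Subtracting and using Lemma \ref{lem:dis}(a), we obtain for $0<\eta\le1$
\begin{equation}\label{eq:dil}
\eta\|z_t\|^2\le\Phi((1+\eta)z_t)-\Phi(z_t)+\tfrac12D_t+C\sqrt{\alpha L}.
\end{equation}
Put $q=q_0/(1+\eta)$. For every real $S$,
\begin{equation}\label{eq:point}
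\max(q_0,(1+\eta)|S|)-\max(q_0,|S|)\le\eta|S|\one\{|S|\ge q\}.
\end{equation}
Therefore the quantity
\[
\Delta_q(z)=\|z\|^2-\EE\big[|\xi\cdot z|\one\{|\xi\cdot z|\ge q\}\big]
\]
obeys
\begin{equation}\label{eq:def}
\overline{\Delta_q(z_t)_+}\le C\sqrt{\alpha L}/\eta .
\end{equation}

(i) The variable $\xi\cdot z=\frac12z\cdot R_1-\frac12z\cdot R_2$ is the difference of two independent copies of one random variable. Lemma \ref{lem:gini} of Appendix B therefore gives
\begin{equation}\label{eq:B}
\|z\|^2\le B(q)+2\Delta_q(z).
\end{equation}
Combine this with (\ref{eq:def}) for $\eta=(\alpha L)^{1/4}$, and use $\alpha\sigma_t^2\le\|z_t\|^2$.

(iii) Take $\zeta_K$ from Lemma \ref{lem:plateau} of Appendix B, and fix $\eta$ so small that $q>2^{-K}-\zeta_K$. That lemma and (\ref{eq:def}) give $V\le B_K+C\sqrt{\alpha L}$. The lower bound is (ii).

(iv) By (\ref{eq:BE}), we may replace $\xi\cdot z_t$ in (\ref{eq:dil}) by $\theta Z$, with $\theta^2=\frac12\|z_t\|^2$, at a cost $C\|z_t\|_\infty$. We then use (\ref{eq:point}) and
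\[
\EE\big[|\theta Z|\one\{|\theta Z|\ge q\}\big]=2\theta\varphi(q/\theta)\le\min\Big\{\frac{\|z_t\|^2}2+\frac1{2\pi},\ \frac{\|z_t\|^2}{q\sqrt{2\pi e}}\Big\}.
\]
The first bound follows from $\varphi\le\varphi(0)$, and the second from $x\varphi(x)\le\varphi(1)$. After averaging over time, the first bound with $\eta=1$ gives the first claim. The second bound, with $\eta$ fixed so that $q\sqrt{2\pi e}>1$, gives the second.
\end{proof}

\section{The Effect of One Repeated Piece of Information}

The undisturbed start $v_0=0$ falls under the fixed-point case of Proposition \ref{prop}, so it does not lead to the states found above. A very small disturbance can do so. Start from $q_i(0)=q_0$, and in the first batch count the value $\mu=1$ an extra $\lfloor\lambda\sqrt N\rfloor$ times. All later batches are standard. This protocol does not depend on the strategies, and it affects a fraction $O(N^{-1/2})$ of the rounds of one batch.

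\begin{theorem}\label{th:trigger}
Fix $0<q_0<\frac12$ and $\lambda>0$, and put
\[
P_\lambda=P\big(\dist(2\lambda Z,\ZZ)>q_0\big)=1-2q_0-\sum_{n\ge1}\frac{2\sin(2\pi nq_0)}{\pi n}\,e^{-8\pi^2n^2\lambda^2}.
\]
Let $N\to\infty$ and then $\alpha\to0$. Under the above protocol, the probability that $|\alpha\sigma^2-\frac14|\le\sqrt\alpha\,L^4$ tends to $P_\lambda$, and the probability that $\sigma\le\sqrt\alpha\,L^8$ tends to $1-P_\lambda$. The limit in $N$ may be taken as an upper or a lower limit.
\end{theorem}

For $\lambda\ge\frac14$ the series is smaller than $0.005$ in absolute value.

\begin{proof}
After the first batch,
\[
v_1=Wu_1+2b(0),\qquad W=2\lfloor\lambda\sqrt N\rfloor\,\frac1N\sum_iR_{i1}^1 .
\]
The variable $W$ converges in law to $2\lambda Z$. Fix $M$ and $0<\delta<q_0$. Suppose that $|W|\le M$ and that $W$ is at distance at least $\delta$ from $\pm q_0+\ZZ$.

On the line $\RR u_1$, the map $x\mapsto x+2\beta(x)$ is
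\[
x\mapsto x-\sgn(x)\one\{|x|>q_0\}.
\]
All iterates of $W$ lie in $W+\ZZ$, so they have margin at least $\delta$. If $\dist(W,\ZZ)<q_0$, they reach a fixed point in $(-q_0,q_0)$ within $M+1$ steps. If $\dist(W,\ZZ)>q_0$, they reach in the same time a cycle $\{x,x-1\}$ with $q_0<x<1-q_0$, on which $\|\beta\|^2=\frac14$.

By (\ref{eq:small}), the true trajectory stays within $(6M+10)\sqrt\alpha\le1/L$ of these iterates during those steps. Proposition \ref{prop} holds for all cycles simultaneously, so it applies to this random one. It gives the low-volatility outcome in the first case and the high-volatility outcome in the second. The two outcomes are disjoint for small $\alpha$. Letting $\delta\to0$ and $M\to\infty$ proves the limits. The series is the Fourier expansion of $\one\{\dist(x,\ZZ)>q_0\}$, averaged over $x=2\lambda Z$.
\end{proof}

The states of Theorem \ref{th:ceiling}(ii) can be reached in the same way. If $K$ values are repeated, $W$ becomes a vector with a non-degenerate Gaussian limit in $\RR^K$. Every $x$ near $m_K$ belongs to a cycle $\{x,x-2m_K\}$ with margins bounded away from zero. So for $q_0<2^{-K}$ the outcome $\alpha\sigma^2\approx B_K$ has probability bounded away from zero.

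\section{Discussion}

We have shown that the constants $0.242$ and $1/\pi$ of \cite{HC} are valid bounds at small $\alpha$ as long as all bids are $o(N)$, but that they do not extend to all states compatible with the initial valuations. For those states the threshold is $\frac12$, and the largest value of $\alpha\sigma^2$ approaches $\frac13$ as $q_0\to0$. This does not conflict with the effective single-agent equations of \cite{HC}, which describe the undisturbed start.

For the initial preferences to guarantee low volatility after every temporary unevenness of the information, $q_0>\frac12$ is sufficient and $q_0\ge\frac12$ is necessary. The general criterion $\gamma=1$, evaluated formally for Gaussian valuations, gives the critical variance $1/2\pi$ found for the on-line game in \cite{YTW}. Our proof does not cover continuous laws or an atom at zero.

Some questions remain. We have not determined $V$ between the intervals of Theorem \ref{th:ceiling}(iii), and the widths $\zeta_K$ come from a compactness argument. The values of $\alpha_0$ supplied by the proofs are very small, so we make no prediction for the values of $\alpha$ used in simulations. It would be interesting to know up to which $\alpha$ the states constructed here survive.

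\appendix

\section{Estimates for the Disorder}

\begin{proof}[Proof of Lemma \ref{lem:dis}]
For a unit vector $u$ we have $\EE e^{s\,\xi\cdot u}\le e^{s^2/4}$. The standard bound on the norm of a matrix with independent isotropic sub-Gaussian rows \cite[Theorem 4.6.1]{Ve} shows that typically
\begin{equation}\label{eq:op}
\sup_{\|u\|=1}\bra(\xi\cdot u)^2\ket\le\tfrac12(1+C\sqrt\alpha)^2\le\tfrac23 .
\end{equation}
Also $\|w\|^2\to\alpha/2$ in probability, by Chebyshev's inequality.

(d) As $x$ ranges over $\RR^K$, the sign of $a-\xi\cdot x$ ranges over finitely many functions of $(a,\xi^1,\ldots,\xi^K)$. So it suffices to treat one pair $x_0,x_1$. Each coordinate of $r_j$ is an average of $N$ independent bounded centred variables, and Hoeffding's inequality bounds $\|r_j\|_\infty$. Now condition on all $a_i$ and on the first $K$ entries of all strategies. The pairs $(r_0^\mu,r_1^\mu)$ with $\mu>K$ are then independent and centred, with fourth moments $O(N^{-2})$. Moreover $r_j^\mu$ has variance $1/N$, and $r_0^\mu+r_1^\mu$ has variance at least $2/N$. Chebyshev's inequality gives the other two bounds.

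(b) By enlarging $I$ we may assume $|I|=m\ge p$. The supremum of $\sum_I|\xi_i\cdot u|$ over unit vectors $u$ is the maximum of $\|\sum_I\pm\xi_i\|$ over all signs. Up to a factor two, this norm can be evaluated on a $\frac12$-net of the sphere with at most $5^p$ points. There are at most $\binom Nm2^m5^p\le(10e/\alpha)^m$ choices of set, signs and net point. For each, the probability that $\sum_I\pm\xi_i\cdot u>2m\sqrt L$ is at most $\alpha^{4m}$. The sum over $m\ge p$ tends to zero.

(c) We use the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL}. For a class of sets with growth function $\mathcal S$, they state that with probability at least $1-2e^{-p}$ every set in the class obeys
\[
|\hP(A)-P(A)|^2\le4\max(\hP(A),P(A))\,\frac{\ln\mathcal S(2N)+p+\ln4}{N}.
\]
Half-spaces in $\RR^{p+1}$ have VC dimension $p+2$, so Sauer's lemma gives $\ln\mathcal S(2N)\le CpL$ for our class. This proves (c), and also $|\hP(A)-P(A)|\le C\sqrt{\alpha L}$.

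(a) By (\ref{eq:op}), $\|b\|\le\sqrt{2/3}+\|w\|\le1$.

The functions $\bra|sa-\xi\cdot v|\ket$ and $\EE|sa-\xi\cdot v|$ of $(s,v)\in\RR^{p+1}$ are homogeneous and, by (\ref{eq:op}), $C$-Lipschitz. Take a $\sqrt\alpha$-net of the unit sphere with at most $(3/\sqrt\alpha)^{p+1}$ points. Sub-Gaussian concentration and a union bound show that the two functions differ by at most $C\sqrt{\alpha L}$ on the net, and hence on the sphere. This gives the bound on $F-\Phi$.

Finally let $A=\{\xi\cdot v>a\}$ and $\|u\|=1$. Then
\[
u\cdot[b(v)-\beta(v)]=u\cdot b(0)-2\big(\bra(\xi\cdot u)\one_A\ket-\EE[(\xi\cdot u)\one_A]\big).
\]
Clipping $\xi\cdot u$ to $[-T,T]$ changes this by at most $C/T$, by (\ref{eq:op}). The clipped difference is an integral, over levels in $[-T,T]$, of differences $\pm(\hP-P)$ on intersections of two half-spaces. So it is at most $CT\sqrt{\alpha L}$. Take $T=(\alpha L)^{-1/4}$ and use $\|b(0)\|\le2\sqrt\alpha$.
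\end{proof}

\section{A Truncated Mean-Difference Inequality}

Without truncation, the next lemma reduces to Plackett's bound $\EE|Y-Y'|\le2\sqrt{\Var Y/3}$ \cite{Pl}. The merging of nearby atoms in its proof is the device of Motzkin and Straus \cite{MS}.

\begin{lemma}\label{lem:gini}
Let $Y,Y'$ be independent and identically distributed with finite variance. Let $S=Y-Y'$ and $0<q\le1$. Then
\[
\EE\big[|S|\one\{|S|\ge q\}\big]\le\EE S^2+\tfrac12B(q).
\]
Suppose that equality holds, that $q=1/k$ with $k$ even, and that $Y$ is symmetric with $\Var Y<\frac1{12}$. Then $Y$ is uniform on the $k$ points $\pm\frac1{2k},\pm\frac3{2k},\ldots,\pm\frac{k-1}{2k}$.
\end{lemma}

\begin{proof}
Put $\psi(x)=|x|\one\{|x|\ge q\}-x^2$ and $I=\EE\psi(S)$. This is a quadratic form in the law of $Y$.

Suppose first that distinct points of the support $A$ of $Y$ are at least $q$ apart. Then $I=\EE|S|-2\Var Y$. Centre $Y$, and write it as a non-decreasing function of a variable $U$ that is uniform on $[-\frac12,\frac12]$. Then $\EE|S|=\EE[(Y-Y')\sgn(U-U')]=4\EE[YU]$, and so
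\begin{equation}\label{eq:quant}
I=\tfrac16-2\EE(Y-U)^2\le\tfrac16-2\int_{-1/2}^{1/2}\dist(x,A)^2\,dx .
\end{equation}
On an interval of length $l\le q$, the set $\{\dist(x,A)<s\}$ has measure at most $2s$. The integral of $\dist(x,A)^2$ over such an interval is therefore at least $\int_0^{l/2}2s(l-2s)\,ds=l^3/12$. Cut $[-\frac12,\frac12]$ into $n=\lfloor1/q\rfloor$ intervals of length $q$ and one of length $1-nq$. This gives $I\le\frac12B(q)$.

Next let $Y$ take finitely many values, two of which obey $0<|y_1-y_2|<q$. If we move mass $s$ from one to the other, $I$ becomes a quadratic in $s$ with leading coefficient $2(y_1-y_2)^2>0$. So one of the two atoms can be emptied without decreasing $I$. Repeating this reduces the problem to the first case. For a general law, apply the result to the empirical law of $m$ independent samples and take expectations. This gives $(1-1/m)I\le\frac12B(q)$, and we let $m\to\infty$.

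Now assume equality. If two points of the support were less than $q$ apart, we could move a little mass between small neighbourhoods of them, in either direction. The resulting quadratic would again be strictly convex, contradicting maximality. So the first case applies, with equality at each step. Thus $Y$ is the point of $A$ nearest to $U$, and $\dist(x,A)\le q/2$ on $[-\frac12,\frac12]$. The midpoint of two consecutive atoms lies in this interval, so they are exactly $q$ apart. By symmetry, $Y$ is obtained by rounding $U$ either to $q\ZZ$ or to $q(\ZZ+\frac12)$. For even $k$, the first option makes $\Var Y$ a trapezoidal sum for $\int_{-1/2}^{1/2}x^2dx$, which is at least $\frac1{12}$. So the second option holds.
\end{proof}

\begin{lemma}\label{lem:plateau}
For each $K\ge1$ there is a $\zeta_K\in(0,2^{-K-1})$ such that
\[
\|z\|^2\le B_K+\Delta_q(z)_+/\zeta_K
\]
whenever $2^{-K}-\zeta_K\le q\le2^{-K}$ and $\|z\|\le1$, in any dimension.
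\end{lemma}

\begin{proof}
We first treat $z=m_K+y$ with $\|y\|^2\le q^3/3$. Put $S=\xi\cdot z$ and $T=\xi\cdot y$. Let $\phi\in\{0,\pm1\}$ be the sign of $\xi\cdot m_K$, so that $\EE[\xi\phi]=m_K$. Then
\[
z\cdot y=\|z\|^2-\EE[S\phi]=\Delta_q(z)+\EE\big[|S|\one\{|S|\ge q\}-S\phi\big].
\]
The last integrand is at most $2|T|$. It is non-positive when $|T|<q$, because $\xi\cdot m_K$ is either zero or at least $q$ in absolute value. Its mean is therefore at most $2\EE T^4/q^3\le\frac12\|y\|^2$. Hence
\begin{equation}\label{eq:local}
\|z\|^2-B_K=2z\cdot y-\|y\|^2\le2\Delta_q(z).
\end{equation}

Suppose now that the lemma fails. Then there are $q_n\to2^{-K}$ with $q_n\le2^{-K}$, and vectors $z_n$ with
\begin{equation}\label{eq:contra}
1\ge\|z_n\|^2>B_K+n\,\Delta_{q_n}(z_n)_+ .
\end{equation}
So $\Delta_{q_n}(z_n)_+\to0$, and (\ref{eq:B}) gives $\|z_n\|^2\to B_K$. After permutations and sign changes, and padding with zeros, we may assume $z_n^1\ge z_n^2\ge\dots\ge0$. Pass to a subsequence along which each coordinate converges, to $z^\mu$ say. Let $R^\mu$ be independent uniform signs. By the central limit theorem for the small coordinates, $\frac12\sum_\mu z_n^\mu R^\mu$ converges in law to
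\[
Y=\tfrac12\sum_\mu z^\mu R^\mu+\theta Z,\qquad 4\theta^2=B_K-\|z\|^2,
\]
with $Z$ independent of the signs. Fourth moments are bounded, and $|x|\one\{|x|\ge q\}$ is upper semicontinuous in $(x,q)$. So $S=Y-Y'$ obeys
\[
\EE\big[|S|\one\{|S|\ge2^{-K}\}\big]\ge B_K=\EE S^2+\tfrac12B(2^{-K}).
\]
Since $\Var Y=B_K/4<\frac1{12}$, Lemma \ref{lem:gini} shows that $Y$ is uniform on $2^K$ points with spacing $2^{-K}$.

In particular $\theta=0$. The largest value of $Y$ has probability $2^{-K}$, so $z$ has exactly $K$ non-zero coordinates. Their subset sums are the numbers $j2^{-K}$ with $0\le j<2^K$, each occurring once. Working upwards from the smallest coordinate, this forces $z=m_K$. As the norms converge too, $\|z_n-m_K\|\to0$. For large $n$, (\ref{eq:local}) then contradicts (\ref{eq:contra}).
\end{proof}

\begin{thebibliography}{99}
\bibitem{CZ} D. Challet and Y.-C. Zhang, Emergence of cooperation and organization in an evolutionary game, Physica A \textbf{246}, 407 (1997).
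\bibitem{HC} J.A.F. Heimel and A.C.C. Coolen, Generating functional analysis of the dynamics of the batch minority game with random external information, Phys. Rev. E \textbf{63}, 056121 (2001); arXiv:cond-mat/0012045.
\bibitem{Co} A.C.C. Coolen, Non-equilibrium statistical mechanics of minority games, arXiv:cond-mat/0205262.
\bibitem{WW} K. Wawrzyniak and W. Wi\'slicki, Phenomenology of minority games in efficient regime, arXiv:0907.3231.
\bibitem{YTW} H.M. Yang, Y.S. Ting and K.Y.M. Wong, Cascades of dynamical transitions in an adaptive population, arXiv:physics/0609230.
\bibitem{Ag} E. Agliari, A. Barra, A. Galluzzi, F. Guerra and F. Moauro, Multitasking associative networks, arXiv:1111.5191.
\bibitem{MC} M. Marsili and D. Challet, Continuum time limit and stationary states of the minority game, arXiv:cond-mat/0102257.
\bibitem{Pl} R.L. Plackett, Limits of the ratio of mean range to standard deviation, Biometrika \textbf{34}, 120 (1947).
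\bibitem{CGS} L.H.Y. Chen, L. Goldstein and Q.-M. Shao, \emph{Normal Approximation by Stein's Method} (Springer, 2011).
\bibitem{NB} A. Nedi\'c and D.P. Bertsekas, Incremental subgradient methods for nondifferentiable optimization, SIAM J. Optim. \textbf{12}, 109 (2001).
\bibitem{Ve} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. \textbf{9}, 323 (2005).
\bibitem{MS} T.S. Motzkin and E.G. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, Canad. J. Math. \textbf{17}, 533 (1965).
\end{thebibliography}

\end{document}
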